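\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\theoremstyle{definition}
\newtheorem{defin}{Definition}
\newtheorem{fact}{Fact}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}

\newcommand{\ep}{\epsilon}
\newcommand{\F}{\mathbb{F}}
\newcommand{\dist}{\mathsf{dist}}
\newcommand{\err}{\mathsf{err}}
\newcommand{\Enc}{\mathsf{Enc}}
\newcommand{\gain}{\mathsf{gain}}
\newcommand{\nxt}{\mathsf{next}}

\title{The Smoothed Hardness of Local Search for Max-Cut\\ and Partially Observable Markov Decision Processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We show that, for some constant $\ep>0$, it is PLS-complete to find a cut of a weighted graph in which no vertex can gain more than an $\ep$ fraction of its incident weight by changing sides. Hence local Max-Cut stays PLS-complete under all relative perturbations of a constant size, and approximate pure Nash equilibria of cut games are PLS-complete for a constant approximation factor. We deduce that finding a locally optimal policy of a partially observable Markov Decision Process stays PLS-hard under smoothing. This holds for every fixed discount factor, when all rewards, including the zero ones, are perturbed by a constant amount, either randomly or arbitrarily.
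\end{abstract}

\tableofcontents

\section{Introduction}

A \emph{Markov Decision Process} (MDP) models an agent that moves among finitely many states and collects rewards that depend on its actions. The standard solution method is \emph{Policy Iteration} (PI) \cite{How60}, a local search that keeps changing actions until no change helps. Often the agent sees only an \emph{observation} of the state, and must act alike in states that look alike. The same restriction arises when states are aggregated, or when control is divided among a team. An optimal policy is then NP-hard to find \cite{Lit94}, and one settles for a locally optimal one.

Many local search problems are complete for the class PLS \cite{JPY88}, the basic example being local Max-Cut \cite{SY91}. Nevertheless local search is fast in practice. The usual explanation is \emph{smoothed analysis} \cite{ST04}, in which the numbers of an arbitrary instance are randomly perturbed. Under additive noise, local search for Max-Cut takes quasi-polynomial time on all graphs \cite{ER17,CGVYZ20} and polynomial time on complete graphs \cite{ABPW17}. Polynomial bounds are known for many other problems \cite{GGM22}, including deterministic discounted and mean-payoff games \cite{LS26,ACL26}.

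Christ and Yannakakis \cite{CY23} found an exception. They constructed MDPs on which Howard's PI takes $2^{\Omega(N^{1/3})}$ iterations after \emph{every} perturbation of the nonzero parameters by at most $1/N$. Their result, like the later one of Michel and Scott for 3-FLIP \cite{MS24}, concerns a particular algorithm, and MDPs can of course be solved by Linear Programming. It leads to a more basic question: can a local search \emph{problem} be robustly hard in the same sense, so that smoothing helps no algorithm at all?

We study this question for policy optimization, in a setting that is favorable to smoothing. The construction of \cite{CY23} has an exponentially long horizon, leaves zero rewards untouched, and tolerates inverse polynomial noise. We fix the discount factor $\gamma$ and perturb all rewards by a constant. With a fixed discount factor and full observation, PI is strongly polynomial even without noise \cite{Ye11,HMZ13}.

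In this setting a state reached after $j$ steps contributes on the scale $\gamma^j$, and so does its noise. Every decision is therefore disturbed by a constant fraction of all that it affects. This is the model of \emph{relative perturbations} proposed by Spielman and Teng \cite[Section 6.4]{ST04}. The classical reduction to Max-Cut does not survive it, because it uses heavy vertices that are balanced almost exactly and are then tipped by exponentially lighter edges. Max-4-SAT is PLS-complete with lexicographic weights \cite{ST25}, but there too a flip may gain exponentially less than the weight of the clauses that it touches.

The same obstacle is known in algorithmic game theory. In a \emph{cut game} each vertex chooses a side and earns the weight of its cut edges. An $\alpha$-approximate pure Nash equilibrium can be found in polynomial time for every $\alpha>3$ \cite{BCK10}, and for $\alpha=2.7371$ \cite{CJ23}. To our knowledge, no hardness was known for any constant $\alpha>1$. Skopalik and V\"ocking \cite{SV08} proved such hardness for general congestion games, using steep delay functions that cut games do not have. If improvements are measured against the \emph{whole} objective, approximate local optima are easy to find \cite{OPS04}.

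\subsection{Our Results}

Call a cut \emph{$\ep$-stable} if no vertex can increase its weight by more than $\ep$ times the total weight at that vertex. Our main result (Theorem \ref{thm:cut}) is that finding an $\ep$-stable cut is PLS-complete for an absolute constant $\ep>0$. It plays the role of a PCP theorem for local search: the exact problem reduces to a version with a constant gap at every vertex.

We use it to answer the question above (Theorem \ref{thm:pomdp}). For every fixed discount factor there is a constant $\sigma>0$ with the following property. Every PLS problem reduces to a partially observable MDP with deterministic transitions and rewards in $[0,1]$, and the reduction stays correct however the rewards are changed by up to $\sigma$. For random noise there is no need for the noise to be small. Unless all of PLS can be solved in expected polynomial time, no algorithm has polynomial smoothed complexity, even under standard Gaussian noise on every reward (Corollary \ref{cor:smoothed}).

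Finally, local Max-Cut is PLS-hard even if the solver may multiply each weight by any factor in $[1-\ep,1+\ep]$, and $(1+\ep)$-approximate pure equilibria of cut games are PLS-complete (Theorem \ref{thm:games}). Thus the algorithms of \cite{BCK10,CJ23} cannot be improved to an approximation scheme unless PLS is solvable in polynomial time. Our constant $\ep$ is very small, and we do not compute it.

\subsection{Outline of proof techniques}

A local optimum can evaluate a circuit if the weights decrease geometrically from the inputs to the outputs \cite{SY91}. So information flows easily from heavy variables to light ones. A reduction must also bring an improved solution back from light variables to heavy ones, and we must do this without near ties.

Our gadget for this is a \emph{latch}. It stores energy, lets a weak signal load a word, and releases the energy if the word passes most constraints of a test. It then outputs the word with greater strength. A latch cannot notice a few violated constraints, so the word is a probabilistically checkable proof (PCP).

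One latch amplifies by a constant factor, and we need a long tower of them. The difficulty is that each latch may increase the fraction of violated constraints. The proof must therefore be \emph{repaired} between consecutive latches, at the cost of only a constant factor in strength. We use a proof that can be repaired by a constant number of rounds of computations on short lines. These computations are in turn carried out by smaller towers. The constants do not deteriorate in this recursion, because the strength lost by a tower does not depend on the strength lost inside it.

Several ingredients are borrowed. Gadgets with local guarantees, and the passage from approximation to smoothed hardness, are familiar from PPAD \cite{CDT09,BBHR20}. The latch has one variable per satisfying assignment of each constraint, as in \cite{FGLSS96}. The arithmetization is standard \cite{BFLS91,BS08}, repair along lines is used in fault-tolerant computation \cite{Spi96}, and the recursion resembles proof composition \cite{AS98}. PCPs have been applied before to Nash equilibria \cite{Rub16} and to reconfiguration \cite{HO24}.

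\medskip
\noindent\textbf{Organization of the paper.}
Section 2 contains the definitions and the three published tools that we use. Section 3 proves the main theorem. Section 4 treats partially observable MDPs, and Section 5 treats relative perturbations and cut games.

\section{Preliminaries}

We reduce from the PLS-complete problem \textsc{LocalOpt} \cite{JPY88}. Given circuits $p:\{0,1\}^n\to\{0,\dots,2^r-1\}$ and $\nxt:\{0,1\}^n\to\{0,1\}^n$, it asks for a string $v$ with $p(\nxt(v))\le p(v)$.

Graphs have positive rational edge weights $\omega_e$, written in binary. Let $W_v$ be the total weight at vertex $v$. Given a cut, let $\gain(v)$ be the weight of the uncut edges at $v$ minus the weight of the cut edges at $v$. The cut is \emph{$\ep$-stable} if $\gain(v)\le\ep W_v$ for all $v$. It is \emph{locally optimal} if it is $0$-stable.

An MDP has finitely many states, each with a finite set of actions. An action gives a reward and a distribution over next states. A sink has no actions. In a \emph{partially observable} MDP (POMDP) each state has an observation, and states with the same observation have the same actions. A \emph{policy} chooses one action per observation. The initial state is drawn in proportion to given \emph{initial weights}. The \emph{value} of a policy is the expected sum of rewards, where the reward at time $j\ge0$ is multiplied by $\gamma^j$. The \emph{total reward} criterion is the case $\gamma=1$. A policy is \emph{locally optimal} if no change of the action at one observation increases its value.

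\paragraph{Smoothed model.}
A perturbation of \emph{radius} $\sigma$ changes every reward, zero or not, by at most $\sigma$. It may also change the nonzero initial weights and transition probabilities by at most $\sigma$, as long as the probabilities of each action still form a distribution. In the spirit of \cite{CY23}, we call a problem \emph{robustly PLS-hard} if there is a polynomial-time reduction from \textsc{LocalOpt} that recovers a solution from any local optimum of any allowed perturbation of the instance that it constructs.

\paragraph{Words and tests.}
Circuits consist of NOR gates of fan-in at most two. Their outputs are distinct gates, and their size counts both inputs and gates. We write $\dist$ for relative Hamming distance. For a probability vector $\nu$, let $\dist_\nu(y,z)=\sum_{i:y_i\ne z_i}\nu_i$.

A \emph{test} of arity $k$ is a list of constraints $t$, each on at most $k$ Boolean variables, with positive weights $\mu_t$ that sum to $1$. The \emph{error} of an assignment is the total weight of the violated constraints. The \emph{weight} $\mu_i$ of variable $i$ is the total weight of the constraints that contain it, and we discard variables of weight $0$. Note that $\sum_i\mu_i\le k$, and that changing variable $i$ changes the error by at most $\mu_i$.

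\begin{fact}[Expander codes \cite{SS96}]\label{fact:code}
There are constants $\lambda\in(0,1)$ and $\Lambda$ such that, for every $m$, one can construct in polynomial time:
\begin{itemize}
\item an encoding $\Enc:\{0,1\}^m\to\{0,1\}^{m'}$, where $m'\le\Lambda m$ is a power of two and the message appears in $m$ fixed positions of its codeword;
\item a \emph{cleaning map} on $\{0,1\}^{m'}$ that sends every word at distance $e\le\lambda$ from a codeword to a word at distance at most $e/2$ from that codeword. Each output bit depends on at most $\Lambda$ input bits, and each input bit affects at most $\Lambda$ output bits.
\end{itemize}
\end{fact}

The cleaning map is a constant number of rounds of the parallel decoder, and lengths are adjusted by padding with zeros. Iterating the map decodes from distance $\lambda$, so distinct codewords are more than $\lambda$ apart.

\begin{fact}[PCPs of proximity \cite{BGHSV06,DR06,Din07}]\label{fact:pcpp}
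There are constants $k\ge2$ and $c_0>0$, and a polynomial-time algorithm that turns a circuit accepting a set $S\subseteq\{0,1\}^n$ into a test of arity $k$ on variables $(x,\pi)$, with two properties. For $x\in S$, a proof $\pi$ with error $0$ can be computed in polynomial time. If $S\neq\emptyset$, every $(x,\pi)$ has error at least $c_0\dist(x,S)$.
\end{fact}

We use this for a set of pairs $(x,y)$, in the following form, which we call a \emph{block test}. The proof contains private copies $x',y'$ of $x,y$. With weight $1/3$ the test compares $x$ with $x'$ at a random position, and with weight $1/3$ it does the same for $y$ and $y'$. With weight $1/3$ it applies Fact \ref{fact:pcpp} to $x'$ and $y'$, each repeated to length $|x||y|$. Each bit of $x$ then has weight $1/(3|x|)$, and each bit of $y$ has weight $1/(3|y|)$. If the set is nonempty and the error is $e$, then some pair in the set is within $O(e)$ of $(x,y)$ in both components.

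\begin{fact}[Bivariate testing \cite{PS94}]\label{fact:ps}
Let $\F$ be a set of $q$ elements of a field $\mathbb K$, and let $D\le q/8$. Let $L,L':\F^2\to\mathbb K$, where $L$ has degree at most $D$ on every row and $L'$ has degree at most $D$ on every column. If they differ on a fraction $e<1/16$ of the points, then some polynomial of degree at most $D$ in each variable differs from each of them on at most a $2e$ fraction.
\end{fact}

\begin{lemma}\label{lem:ldt}
Fix $M\ge2$. Let $\F$ be a field with $q\ge4MD$ elements. Suppose that $L_1,\dots,L_M:\F^M\to\F^J$ pairwise differ on at most an $e$ fraction of the points, and that $L_i$ has degree at most $D$ on every line in direction $i$. Then some polynomial map of degree at most $D$ in each variable differs from each $L_i$ on an $O(e)$ fraction. The implied constant depends only on $M$.
\end{lemma}

\begin{proof}
We may assume that $e$ is small. For $M=2$, identify $\F^J$ with an extension field of $\F$ and apply Fact \ref{fact:ps}.

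For $M>2$, apply induction in every hyperplane on which the last coordinate is fixed. This gives a map $L$ that has low degree on each such hyperplane and, by averaging, is within $O(e)$ of every $L_i$. Fixing the first coordinate instead gives a map $L'$. When both coordinates are fixed, $L$ and $L'$ become polynomial maps in the $M-2$ middle variables. Two different such maps disagree on at least half of the points, so they are different for only an $O(e)$ fraction of the $q^2$ choices. Identify the $\F$-vector space of these maps with an extension field, and apply Fact \ref{fact:ps} to $L$ and $L'$.
\end{proof}

\section{Hardness of finding an approximately stable cut}

We build the reduction in stages. Section \ref{sec:gadgets} gives the basic gadgets, and Section \ref{sec:proofs} gives the proofs that they will carry. Section \ref{sec:amp} combines the two into an amplifier, from which Section \ref{sec:main} derives the theorem.

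\subsection{Basic gadgets}\label{sec:gadgets}

A \emph{system} is a sum of \emph{terms} in variables with values in $\{0,1\}$. Each term has the form $\omega x$, $-\omega x$ or $-\omega xx'$, with a weight $\omega>0$. Let $W_x$ be the total weight of the terms that contain $x$. An assignment is \emph{$\ep$-stable} if flipping any variable $x$ increases the sum by at most $\ep W_x$. We ignore additive constants.

\begin{lemma}\label{lem:tocut}
For $\ep<1/2$, finding an $\ep$-stable assignment of a system reduces to finding an $\ep$-stable cut.
\end{lemma}

\begin{proof}
Take a vertex for each variable, and two more vertices $o_0,o_1$. Replace $\omega x$ by an edge $xo_0$ of weight $\omega$, and $-\omega x$ by an edge $xo_1$ of weight $\omega$. Replace $-\omega xx'$ by a triangle on $x,x',o_1$ with edge weights $\omega/2$. Merge parallel edges. Finally join $o_0$ to $o_1$ with three times the total weight of the other edges.

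An $\ep$-stable cut separates $o_0$ from $o_1$, since otherwise $\gain(o_0)\ge W_{o_0}/2$. Read the side of $o_b$ as the value $b$. The weight of the cut then equals the sum of the terms up to a constant, and the total weight at vertex $x$ is $W_x$.
\end{proof}

A \emph{gadget} is a set of terms whose variables are divided into inputs, outputs and internal variables. Its \emph{load} on an input is the total weight of its terms that contain that input. Each output has a stated \emph{capacity}. A system uses the gadget \emph{legally} if no other term contains an internal variable, and the other terms that contain an output have total weight at most its capacity. The gadget \emph{guarantees} a property if the property holds in every $\ep$-stable assignment of every system that uses it legally.

Multiplying all weights of a gadget by one factor scales its loads and capacities, and preserves its guarantee with the same $\ep$. Gadgets may be connected, even in cycles, provided that the loads on each output add up to at most its capacity. We assume $\ep<1/20$ from now on.

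\paragraph{Circuits.}
The \emph{NOR gate} has terms $2y-4xy-4x'y$, where absent inputs are omitted. Its output $y$ has capacity $1$, and its loads are $4$. If $y$ is wrong, flipping it gains at least $2-1=1$, while $W_y\le11$. So the gate guarantees the correct output.

In a circuit of size $s$, scale the $i$-th gate in topological order by $5^{s-i}$. Since $1+4\sum_{j>i}5^{s-j}\le5^{s-i}$, we obtain a gadget that evaluates the circuit exactly, with capacity $1$ at each output and load at most $5^s$ on each input. For the cleaning map of Fact \ref{fact:code} we use a separate constant-size circuit for each output bit, so its loads are only a constant times its capacities.

\paragraph{Votes.}
Consider the terms $6y-\frac{12}{r}\sum_{j=1}^r x_jy$, with capacity $1$ at $y$, so that $W_y\le19$. As before, $y=0$ if at least two thirds of the inputs are $1$, and $y=1$ if at least two thirds are $0$. Negating $y$ gives a \emph{vote gate}. It outputs any value held by at least two thirds of its inputs, and its loads are $O(1/r)$ times its capacity.

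\paragraph{Latches.}
The next gadget has an output that is stronger than one of its inputs. We call that input the \emph{candidate}, and the other input the \emph{context}.

\begin{lemma}\label{lem:latch}
For all $k$, $\tau\in(0,1/2)$ and $G\ge1$ there is an $\ep>0$ with the following property. Given a test of arity $k$ on variables $(u,w)$, one can construct a gadget with context $u$, candidate $c$ and output $y$, where $c$ and $y$ are indexed like $w$, that guarantees
\[
\err(u,c)\le\tau\quad\Longrightarrow\quad\err(u,y)\le3\tau .
\]
The capacity of $y_i$ is $\mu_i$, and the load on $c_i$ is at most $\mu_i/G$. The load on $u_j$ is at most $C\mu_j$, where $C$ depends on $k$ and $\tau$ but not on $G$.
\end{lemma}

\begin{proof}
Let $\eta=\tau/(8k)$, and let $\theta\in(0,1]$ be a constant to be chosen. There are three kinds of internal variables: a flag $f$; variables $l_{i,0}$ and $l_{i,1}$ for each position $i$ of $w$; and a variable $a_{t,\alpha}$ for each constraint $t$ and each assignment $\alpha$ to its variables that satisfies it. Define the \emph{target values} $l^*_{i,b}=[c_i=b]$ and $a^*_{t,\alpha}=[(u,c)\text{ agrees with }\alpha]$. Constant-size circuits supply the bits $[u_j\ne b]$, $1-l^*_{i,b}$ and $1-a^*_{t,\alpha}$, with the capacities needed by the following terms.
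\begin{enumerate}
\item $-3\mu_t\,a_{t,\alpha}\,l_{i,1-\alpha_i}$ for each position $i$ of $w$ in $t$, and $-3\mu_t\,a_{t,\alpha}\,[u_j\neq\alpha_j]$ for each position $j$ of $u$ in $t$.
\item $-2^{k+3}\mu_i(1-l_{i,0})(1-l_{i,1})$.
\item $(1-f)\bigl(\sum_{t,\alpha}\mu_ta_{t,\alpha}-(1-2\tau)\bigr)$.
\item $\theta\mu_t\,a_{t,\alpha}\bigl(1-2(1-a^*_{t,\alpha})\bigr)$ and $\theta\mu_i\,l_{i,b}\bigl(1-2(1-l^*_{i,b})\bigr)$.
\item A gate $y_i=\mathrm{NOR}(f,l_{i,0})$ of capacity $\eta\mu_i$.
\end{enumerate}
After expansion every quadratic term has a negative sign, as required. The total weights at $a_{t,\alpha}$, $l_{i,b}$ and $f$ are $O_k(\mu_t)$, $O_k(\mu_i)$ and $O_k(1)$. So for small $\ep$, in an $\ep$-stable assignment, flips of these variables gain less than $\theta\mu_t$, $\theta\mu_i$ and $\tau/2$, respectively. Fix such an assignment, with $\err(u,c)\le\tau$.

At least one of $l_{i,0},l_{i,1}$ is $1$. Otherwise raising $l_{i,0}$ gains at least $(2^{k+3}-3\cdot2^k-\theta-4\eta)\mu_i\ge\mu_i$. Also, every term of type 1 is zero. Otherwise lowering its variable $a_{t,\alpha}$ gains at least $(3-1-\theta)\mu_t\ge\mu_t$.

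Suppose that $f=1$. Then $y=0$, so the terms of types 3 and 5 do not affect flips of the variables $a$ and $l$. We obtain four conclusions in turn. In each case, a violation would allow a flip that gains $\theta\mu_t$ or $\theta\mu_i$ from type 4 and loses nothing elsewhere.
\begin{itemize}
\item If $a^*_{t,\alpha}=0$ then $a_{t,\alpha}=0$.
\item $l_{i,c_i}=1$, because every $a_{t,\alpha}$ equal to $1$ now agrees with $c$.
\item $l_{i,1-c_i}=0$, because $l_{i,c_i}=1$ keeps type 2 at zero.
\item If $a^*_{t,\alpha}=1$ then $a_{t,\alpha}=1$, because raising it now incurs no term of type 1.
\end{itemize}
Hence $\sum\mu_ta_{t,\alpha}=1-\err(u,c)\ge1-\tau$, and lowering $f$ gains at least $\tau$. This is a contradiction.

So $f=0$ and $y_i=1-l_{i,0}$. If $a_{t,\alpha}=1$, then $u$ agrees with $\alpha$, and each position $i$ of $w$ in $t$ has $l_{i,1-\alpha_i}=0$ and $l_{i,\alpha_i}=1$. Thus $(u,y)$ agrees with $\alpha$. It follows that $\sum\mu_ta_{t,\alpha}\le1-\err(u,y)$. Raising $f$ therefore gains at least
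\[
\err(u,y)-2\tau-4\eta\sum_i\mu_i\ \ge\ \err(u,y)-\tfrac52\tau .
\]
This gain is less than $\tau/2$, which proves the guarantee.

The loads on $c_i$ and $u_j$ are $O_k(\theta\mu_i)$ and $O_k(\mu_j)$. Scale the gadget by $1/\eta$, and choose $\theta$ small in terms of $k$, $\tau$ and $G$.
\end{proof}

\subsection{Proofs that can be repaired}\label{sec:proofs}

Let $\rho=\lambda/20$. Call a set of words \emph{separated} if their common length is a power of two and distinct members are at distance at least $10\rho$.

In this subsection we are given a circuit of size $s$ that accepts a set $S$ of pairs $(x,z)\in\{0,1\}^n\times\{0,1\}^m$, whose first components form a separated set. We are also given a positive probability vector $\nu$ on the positions of $z$. Repeat bit $i$ of $z$ exactly $r_i=1+\lfloor\nu_im\rfloor$ times, which gives at most $2m$ bits, and let $z^*$ be the encoding of the result under $\Enc$. Extend the circuit so that it also computes $z^*$, and so that every gate has two (possibly equal) inputs. It then has at most $s^{c_1}$ wires, for an absolute constant $c_1$.

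\paragraph{Certificates.}
Let $d$ be a constant, fixed in Section \ref{sec:amp}, and let $M=3d$. In this subsection, implied constants depend only on $M$ and on the constants of Section 2. Let $h$ be the least power of two with $h^d\ge s^{c_1}$. Let $\F$ be the field whose size $q$ is the power of two in $[16Mh,32Mh)$. Fix $H\subset\F$ of size $h$, and let $D=3h$.

Name the wires by elements of $H^d$. Choose maps $\iota_X,\iota_Z$ from $H^d$ to wires, so that $\iota_X$ lists each bit of $x$ equally often and $\iota_Z$ lists each bit of $z^*$ equally often. Write a point of $\F^M$ as $(\xi_1,\xi_2,\xi_3)\in(\F^d)^3$. Consider polynomials $A_1(\xi_1)$, $A_2(\xi_2)$, $A_3(\xi_3)$, $X(\xi_2)$, $Z(\xi_2)$ and the following seven conditions on $H^M$:
\[
\begin{array}{ll}
A_1^2=A_1 & \text{everywhere},\\
A_2=A_1 & \text{where }\xi_2=\xi_1,\\
A_3=A_1 & \text{where }\xi_3=\xi_1,\\
A_3=(1-A_1)(1-A_2) & \text{where $\xi_3$ is a gate with inputs $\xi_1,\xi_2$},\\
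A_1=1 & \text{where $\xi_1$ is the accepting wire},\\
X=A_1 & \text{where }\xi_1=\iota_X(\xi_2),\\
Z=A_1 & \text{where }\xi_1=\iota_Z(\xi_2).
\end{array}
\]
If they hold, then $A_1$ is an accepting computation, and on $H^M$ the polynomials $X$ and $Z$ list the bits of $x$ and $z^*$ for some $(x,z)\in S$.

Condition $g$ says that an expression $Q_g$ vanishes on a known subset of $H^M$. Let $U_g$ be the polynomial of degree less than $h$ in each variable that equals the indicator of this subset on $H^M$. Let $V_i=\prod_{a\in H}(\xi^{(i)}-a)$, where $\xi^{(i)}$ is the $i$-th of the $M$ coordinates.

A \emph{certificate} is a tuple $P=(A_1,A_2,A_3,X,Z,(Y_{g,i}))$ of $J=5+7M$ polynomials on $\F^M$, each of degree at most $D$ in each variable, such that the first five depend only on the indicated variables and
\begin{equation}\label{eq:id}
U_gQ_g=\sum_{i=1}^M V_iY_{g,i}\qquad(g=1,\dots,7).
\end{equation}
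The right side vanishes on $H^M$, so every certificate determines a pair in $S$. Conversely, a certificate for a given pair in $S$ can be computed in polynomial time. Interpolate the wire values with degree less than $h$ in each variable, and divide $U_gQ_g$ by $V_1,\dots,V_M$ in turn. The remainder has degree less than $h$ in each variable and vanishes on $H^M$, so it is zero.

\paragraph{Line words.}
Let $\ell$ be a line in direction $i$. A map $\ell\to\F^J$ is \emph{valid} if it has degree at most $D$, is constant in the components that may not depend on coordinate $i$, and satisfies \eqref{eq:id} at every point of $\ell$. Encoding each of its $q$ values by $\Enc$ gives a \emph{line word}.

Two valid maps differ on at least half of the line, so the line words for $\ell$ form a separated set. They can also be decoded from distance $\rho$ in time polynomial in $Mq$. Indeed, decoding the values separately leaves at most a $\rho/\lambda=1/20$ fraction wrong, and Reed--Solomon decoding corrects these.

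\paragraph{The test.}
Let $\Omega_j=H^j\times\F^{M-j}$. A certificate $P$ defines tables $T_0,\dots,T_M$. For $j<M$, the table $T_j$ lists $\Enc(P(\xi))$ for $\xi\in\Omega_j$. The table $T_M$ lists the two bits $X(\xi),Z(\xi)$ for $\xi\in H^M$. We use $2M$ families of \emph{blocks}, where each block has a source and an image.
\begin{itemize}
\item \emph{Line family $i$} has a block for each line $\ell\subset\F^M$ in direction $i$. Its source and its image are both $T_0|_\ell$, which must be a line word.
\item \emph{Restriction family $j$} has a block for each line $\ell\subset\Omega_{j-1}$ in direction $j$. Its source is $T_{j-1}|_\ell$, which must be a line word. Its image is $T_j|_{\ell\cap\Omega_j}$, which must be the corresponding restriction of the source. (For $j=M$, read nonzero field elements as the bit $1$.)
\end{itemize}
In each family the sources partition a table, and so do the images.

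A \emph{proof word} $w$ consists of arbitrary bits for the tables, together with a proof for the block test of each block. Let $w(P)$ be the proof word made of the tables of $P$ and the proofs computed by Fact \ref{fact:pcpp}. Let $e_1(w)$ be the error of the block test, averaged over a random family and a random block in it. For $u\in\{0,1\}^n$, let $e_2(u,w)$ be the fraction of the $X$-bits of $T_M$ that differ from the corresponding bit of $u$. For a constant $\beta\le1/2$ to be chosen, our test has error
\[
\err(u,w)=(1-\beta)\,e_1(w)+\beta\,e_2(u,w).
\]
If $P$ is a certificate for $(x,z)$, then $\err(u,w(P))=\beta\dist(u,x)$.

We record the weights. Each bit of $u$ has weight $\beta/n$. Each bit of $T_j$ has weight $\Theta(1/|T_j|)$, where $|T_j|$ is the length of the table in bits. The proof of a block has total weight at most $k$ divided by the number of blocks in its family.

\begin{lemma}\label{lem:sound}
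Suppose that $S\ne\emptyset$. For every proof word $w$ there is a certificate $P$ such that each table of $w$ is within distance $O(e_1(w))$ of the corresponding table of $w(P)$.
\end{lemma}

\begin{proof}
Let $e=e_1(w)$. Since a certificate exists, every line has a line word, and we may assume that $e$ is small. Replace each line of $T_0$ in direction $i$ by a nearest line word, and let $L_i:\F^M\to\F^J$ be the map that the result encodes. By the block tests, its encoding is within $O(e)$ of $T_0$. Since $\Enc$ has distance more than $\lambda$, the maps $L_i$ pairwise differ on an $O(e)$ fraction of the points. Lemma \ref{lem:ldt} gives a polynomial map $P$ within $O(e)$ of all of them. In particular its encoding is within $O(e)$ of $T_0$.

On a line in direction $i$, the maps $P$ and $L_i$ either coincide or differ on at least half of the points. So $P$ is valid on all but an $O(e)$ fraction of the lines in each direction. Each identity \eqref{eq:id} has total degree at most $7hM<q/2$ and holds at more than half of the points, so it holds identically. Similarly, suppose that a component depended on a forbidden coordinate $i$. The coefficient of some positive power of $\xi^{(i)}$ would then be nonzero on most lines in direction $i$, and $P$ would be invalid there. Hence $P$ is a certificate.

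We treat the other tables by induction on $j$. Consider a block of restriction family $j$. Let $a$ be the distance of its source from the line word of $P$. The block is within some distance $b$ of an accepted pair in both components, where $b$ is at most a constant times its error. If $a,b\le\rho$, then by separation the accepted pair is the one given by $P$, and the image is within $b$ of the correct one. In every case the image is within $(a+b)/\rho$ of the correct one. Averaging over the blocks bounds the distance for $T_j$ by $O(e)$.
\end{proof}

To repair a proof word we need to compute on its lines. Exact circuits lose too much strength, so we use the following gadgets, which we construct in Section \ref{sec:amp}.

\begin{defin}
Let $\mathcal C\subseteq\{0,1\}^n$ be separated, and let $\Phi:\mathcal C\to\{0,1\}^m$. We say that $\Phi$ has \emph{complexity} $s$ if it is given by two circuits of size at most $s$. One accepts the set of pairs $(x,\Phi(x))$ with $x\in\mathcal C$. The other maps each $u$ within distance $\rho$ of some $x\in\mathcal C$ to $(x,\Phi(x))$.

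For a positive probability vector $\nu$, a \emph{transducer} for $\Phi$ with \emph{accuracy} $\delta$ and \emph{loss} $K$ is a gadget with input $u$ and output $y$. It has load at most $K/n$ on each input bit and capacity $\nu_i$ at $y_i$. It guarantees that if $\dist(u,x)\le\rho$ for some $x\in\mathcal C$, then $\dist_\nu(y,\Phi(x))\le\delta$.
\end{defin}

We need the functions that send the line word of a block to itself, to its image, and to the proof for its block test. They have complexity at most $(Mq)^{c_2}$, for an absolute constant $c_2$. The values of $U_g$ and $V_i$ on the line are hard-wired into the circuits.

\begin{lemma}\label{lem:repair}
Suppose that these functions have transducers with accuracy $\delta$ and loss $K$, for all output weights. Then there is a \emph{repair gadget} with input $w$, output $w'$, capacity $\mu_i$ at $w'_i$ and load at most $K'\mu_i$ on $w_i$, where $K'$ depends only on $K$ and $M$. It guarantees the following for every certificate $P$: if the table $T_0$ of $w$ is within $(\rho/2)^M$ of that of $w(P)$, then
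\[
\sum_{i:\,w'_i\ne w(P)_i}\mu_i=O(\delta).
\]
The implied constant does not depend on $K$ or $\beta$.
\end{lemma}

\begin{proof}
A \emph{layer} applies one transducer to each line of a family. The first $M$ layers start from $T_0$ and decode all lines in directions $1,\dots,M$ in turn. This gives the new table $T'_0$. The next $M$ layers compute $T'_j$ from $T'_{j-1}$. All of these use uniform output weights. The last $2M$ layers compute the proof of each block from its new source, with output weights proportional to $\mu$.

Scale each transducer in a layer by $\kappa$ divided by the number of its lines. The layer then has total capacity $\kappa$, and it spreads a load of at most $\kappa K$ evenly over the table that it reads. Choose the factors $\kappa$ from the last layer to the first. By the weights recorded above, constants depending on $K$ and $M$ suffice. The resulting load on each bit $i$ of $T_0$ is at most $K'\mu_i$, and no other bit of $w$ is read.

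We now count the bits that differ from those given by $P$. For $1\le i\le M$, an \emph{$i$-cube} is obtained by fixing the last $M-i$ coordinates. Let $B_i$ be the union of the $i$-cubes in which the original table $T_0$ has more than a $(\rho/2)^i$ fraction of wrong bits. Let $\delta_i$ be the number of wrong bits outside $B_i$ after layer $i$, divided by $|T_0|$. Then $\delta_1\le\delta$.

For $i>1$, take a line in direction $i$ outside $B_i$. It meets each $(i-1)$-cube of its $i$-cube exactly once. By Markov's inequality, at most a $\rho/2$ fraction of its points lie in $B_{i-1}$. So its transducer is accurate unless more than a $\rho/2$ fraction of its bits are wrong and outside $B_{i-1}$. This happens for at most a $2\delta_{i-1}/\rho$ fraction of all lines. Hence $\delta_i\le\delta+2\delta_{i-1}/\rho$. Since $B_M$ is empty, $T'_0$ has an $O(\delta)$ fraction of wrong bits.

Finally, a layer that reads a table with a fraction $e$ of wrong bits has outputs at average distance at most $\delta+e/\rho$ from the correct ones. So the other tables and the proofs are also within $O(\delta)$.
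\end{proof}

\subsection{The amplifier}\label{sec:amp}

\begin{proposition}\label{prop:amp}
There are constants $\ep>0$, $\delta\le\lambda$ and $K$ for which the following gadgets can be constructed in polynomial time.
\begin{enumerate}
\item[(a)] Let $S$ and $\nu$ be as in Section \ref{sec:proofs}, and let $B$ be a positive integer given in unary. There is an \emph{amplifier} with context $u\in\{0,1\}^n$, candidate $c\in\{0,1\}^{n+m}$ and output $y\in\{0,1\}^m$. It has capacity $\nu_i$ at $y_i$, load at most $K/n$ on each bit of $u$, and load at most $2^{-B}$ on each bit of $c$. It guarantees that if $c=(x,z)\in S$ and $\dist(u,x)\le\rho$, then $\dist_\nu(y,z')\le\delta$ for some $z'$ with $(x,z')\in S$.
\item[(b)] Every function $\Phi$ of any complexity $s$ has a transducer with accuracy $\delta$ and loss $K$, for every $\nu$.
\end{enumerate}
\end{proposition}

\begin{proof}
The constants must be chosen in the right order, so we list the first choices here.
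\begin{enumerate}
\item Let $d=\lceil3c_1c_2\rceil$. Then $(Mq)^{c_2}=O(s^{1/3})$. Choose $s_0$ so that $(Mq)^{c_2}\le\sqrt s$ for $s>s_0$.
\item Let $\zeta=(\rho/2)^M$, so that $2\zeta\le\rho$ and $6\zeta\le\lambda$. Choose $\beta$ so small that Lemma \ref{lem:sound} gives distance at most $\zeta$ whenever $e_1(w)\le12\beta\rho$. Let $\tau=2\beta\rho$.
\item Choose $\delta\le\lambda$ so small that the bound in Lemma \ref{lem:repair} is at most $\beta\rho$.
\end{enumerate}
We will use the following observation. Suppose that $(x,z)\in S$, $\dist(u,x)\le\rho$ and $\err(u,w)\le3\tau$. Then
\begin{equation}\label{eq:close}
\text{the tables of $w$ are within $\zeta$ of those of a certificate for some }(x,z')\in S.
\end{equation}
Indeed, $e_1(w)\le12\beta\rho$, so there is such a certificate for some pair $(x',z')\in S$. Also $e_2(u,w)\le6\rho$, so $\dist(x',x)\le2\zeta+6\rho+\rho<10\rho$. By separation, $x'=x$.

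\paragraph{The output stage.}
This stage recovers $z'$ approximately from a word $w$ that satisfies \eqref{eq:close}. At most a $2\zeta$ fraction of the $Z$-bits of $T_M$ are wrong. Take a vote among the copies of each bit of $(z')^*$. The result is within $6\zeta\le\lambda$ of $(z')^*$. Apply the cleaning map a constant number of times, until the distance is at most $\delta/(6\Lambda)$. As $|(z')^*|\le2\Lambda m$, at most $\delta m/3$ bits are then wrong.

Let $y_i$ be the vote among the $r_i$ message positions that hold $z'_i$. A wrong $y_i$ requires more than $r_i/3\ge\nu_im/3$ wrong bits. Hence $\dist_\nu(y,z')\le\delta$.

Give $y_i$ capacity $\nu_i$. The last votes then have loads $O(1/m)$, as do the cleaning maps, and the first votes have loads $O(1/|T_M|)$. So the stage puts load at most $\kappa\mu_i$ on $w_i$, for a constant $\kappa$ determined by the choices made so far.

\paragraph{The remaining constants.}
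Let $C$ be the constant of Lemma \ref{lem:latch} for $k$ and $\tau$. It does not depend on $G$, so we may set
\[
K=\max\{2\kappa C+1,\ s_05^{s_0}\}.
\]
Let $K'$ be the resulting constant of Lemma \ref{lem:repair}, with $K'\ge1$, and let $G=2K'$. Let $\ep<1/20$ be given by Lemma \ref{lem:latch} for $k$, $\tau$ and $G$. Every gadget below consists of NOR gates, vote gates, and latches with these same parameters. One value of $\ep$ therefore serves at all depths of the recursion.

We now use induction on $s$. For $s\le s_0$, part (b) holds by evaluating the second circuit of $\Phi$ exactly, since $5^{s_0}\le K/n$. In part (a) we may pad the circuit so that $s>s_0$. So let $s>s_0$, and assume part (b) for complexity at most $\sqrt s$. Lemma \ref{lem:repair} then supplies repair gadgets.

\paragraph{The tower.}
Take latches $\mathcal L_0,\dots,\mathcal L_R$ for the test of Section \ref{sec:proofs}, all with context $u$, and scale $\mathcal L_j$ by $\kappa2^{-j}$. The output of $\mathcal L_0$ feeds the output stage.

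For $j<R$, the candidate of $\mathcal L_j$ is computed from the output of $\mathcal L_{j+1}$ by a repair gadget scaled by $\kappa2^{-j}/G$. Its load on bit $i$ is at most $K'\kappa2^{-j}\mu_i/G=\kappa2^{-j-1}\mu_i$. This is the capacity of that bit, so the connection is legal.

The candidate of $\mathcal L_R$ is computed from $c$ by an exact circuit of polynomial size. If $c\in S$, this circuit outputs $w(P)$ for a certificate $P$ of $c$. Its outputs need capacity at most $\kappa2^{-R}$. So for $R=B+\mathrm{poly}(s)$ its loads are at most $2^{-B}$. The total load on a bit of $u$ is at most $\sum_j\kappa2^{-j}C\beta/n\le(K-1)/n$.

Now suppose that $c=(x,z)\in S$ and $\dist(u,x)\le\rho$. The candidate of $\mathcal L_R$ has error at most $\beta\rho\le\tau$. If the candidate of a latch has error at most $\tau$, then its output has error at most $3\tau$ and so satisfies \eqref{eq:close}, with some certificate $P'$. We have $\err(u,w(P'))\le\beta\rho$, and the repaired word differs from $w(P')$ on weight at most $\beta\rho$. So the next candidate again has error at most $2\beta\rho=\tau$. By induction the output of $\mathcal L_0$ satisfies \eqref{eq:close}, and part (a) follows.

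For part (b), apply part (a) to the set of pairs $(x,\Phi(x))$, with $B=4s$. Compute the candidate from $u$ by the second circuit of $\Phi$, evaluated exactly. This adds a load of at most $5^s2^{-4s}\le1/n$ on each bit of $u$, for a total of at most $K/n$.

\paragraph{Size.}
A tower has $B+\mathrm{poly}(s)$ stages. Each has $\mathrm{poly}(s)$ terms of its own and $\mathrm{poly}(s)$ transducers of complexity at most $\sqrt s$. The number $\Sigma(s)$ of terms in a transducer thus satisfies $\Sigma(s)\le s^{c}\,\Sigma(\sqrt s)$ for a constant $c$, which gives $\Sigma(s)=O(s^{2c})$. Each level of the recursion multiplies the weights by rational numbers of polynomial length. So the whole construction takes polynomial time.
\end{proof}

\subsection{Main theorem}\label{sec:main}

\begin{theorem}\label{thm:cut}
There is a constant $\ep>0$ such that finding an $\ep$-stable cut of a graph with positive edge weights is PLS-complete.
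\end{theorem}

\begin{proof}
The problem is in PLS, because a cut that is not $\ep$-stable can be improved by moving one vertex. For hardness, by Lemma \ref{lem:tocut} it suffices to reduce \textsc{LocalOpt} to finding an $\ep$-stable assignment of a system.

Let $(p,\nxt)$ be an instance. The system holds strings $v_0,\dots,v_r$, where $v_0$ is a constant. For $1\le j\le r$, let
\[
S_j=\bigl\{(\Enc(v),\Enc(v')):\ p(v')\ge p(v)+2^{r-j}\bigr\}.
\]
Its first components form a separated set. Level $j$ of the system has three parts:
\begin{enumerate}
\item An exact circuit computes the context $\Enc(v_{j-1})$.
\item An amplifier for $S_j$, with uniform $\nu$, reads this context.
\item An exact circuit decodes the output of the amplifier to a string $v'$. It sets $v_j$ to whichever of $v'$ and $v_{j-1}$ has the larger value of $p$.
\end{enumerate}
A final exact circuit reads $v_0,\dots,v_r$ and computes $v^+=\nxt(v_r)$. For each $j$, it supplies $(\Enc(v_{j-1}),\Enc(v^+))$ as the candidate of level $j$.

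Give the outputs of the final circuit capacity $1$. Go backwards through the levels $r,\dots,1$, and scale each part so that it can bear the load placed on it. All scale factors are at most $2^{\mathrm{poly}}$, and none depends on the parameter $B$ of the amplifiers. So a polynomially large $B$ makes the load on each candidate bit at most $1$. All gadgets are now used legally.

Consider an $\ep$-stable assignment. We claim that
\[
p(v^+)<p(v_j)+2^{r-j}\qquad(0\le j\le r).
\]
This holds for $j=0$ by the range of $p$. Assume it for $j-1$. If $p(v^+)<p(v_{j-1})+2^{r-j}$, the claim follows from $p(v_j)\ge p(v_{j-1})$. Otherwise the candidate of level $j$ lies in $S_j$. The output of the amplifier is then within $\delta\le\lambda$ of some $\Enc(v')$ with $p(v')\ge p(v_{j-1})+2^{r-j}$, and it is decoded correctly. Therefore
\[
p(v^+)<p(v_{j-1})+2^{r-j+1}\le p(v_j)+2^{r-j}.
\]
For $j=r$ the claim gives $p(\nxt(v_r))\le p(v_r)$, so $v_r$ is a solution.
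\end{proof}

\section{Smoothed hardness of policy optimization under partial observation}

From now on, $\ep$ is the constant of Theorem \ref{thm:cut}. We turn the graph into a POMDP, using the discount factor to produce the different scales of the weights.

\begin{theorem}\label{thm:pomdp}
Finding a locally optimal policy of an acyclic POMDP with rewards in $[0,1]$ and at most two actions per state is robustly PLS-hard in each of the following settings.
\begin{enumerate}
\item[(a)] The discount factor is any fixed rational $\gamma\in(0,1)$, the transitions are deterministic, the initial weights are $0$ or $1$, and the radius is the constant $\sigma=\ep\gamma^2/10$.
\item[(b)] The criterion is total reward and there is a single initial state. The radius is an absolute constant $\sigma$ for the rewards, and $\sigma/N$ for the transition probabilities, where $N$ is the number of states.
\end{enumerate}
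\end{theorem}

\begin{proof}
(a) Take a graph from Theorem \ref{thm:cut}, scaled so that all weights are at most $1$. Each vertex $v$ becomes an observation with actions $0$ and $1$, so that policies correspond to cuts.

For an edge $e=\{v,v'\}$, let $j\ge0$ satisfy $\gamma^{j+1}<\omega_e\le\gamma^j$. This $j$ is polynomial in the length of the input. The gadget for $e$ begins with a path of $j$ states that have one action each. The path leads to a state $s_e$ with observation $v$. From there, action $a$ leads to a state $s_{e,a}$ with observation $v'$. From $s_{e,a}$, action $b$ leads to the sink, with reward $\omega_e/\gamma^j$ if $a\ne b$. All other rewards are $0$. The first state of each gadget has initial weight $1$.

We ignore the normalization of the initial weights, which does not depend on the policy. The gadget then contributes $\gamma\omega_e[a\ne b]$ to the value. After a perturbation, the rewards on the path add an amount that does not depend on the policy. The rest of the contribution differs from $\gamma\omega_e[a\ne b]$ by at most
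\[
\sigma\gamma\omega_e+(1+\sigma)\,\sigma\,(\gamma^j+\gamma^{j+1})\le5\sigma\omega_e/\gamma .
\]
So switching the action at $v$ increases the perturbed value by at least $\gamma\,\gain(v)-10\sigma W_v/\gamma$. At a locally optimal policy this is not positive. Hence $\gain(v)\le\ep W_v$ for all $v$, and the cut is $\ep$-stable.

(b) Use the same gadgets with $\gamma=1/2$, but replace the discounting by letting every action in a gadget go to the sink with probability $1/2$. Add an initial state whose only action chooses a uniformly random gadget. A path to a state other than the sink has at most $N$ steps. So the perturbation multiplies its probability by a factor $(1\pm\sigma)(1\pm2\sigma/N)^N=1\pm O(\sigma)$. Up to a common factor and an amount independent of the policy, gadget $e$ contributes $\omega_e[a\ne b]\pm O(\sigma\omega_e)$. For a small enough constant $\sigma$ we conclude as before.
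\end{proof}

For random perturbations the noise can be as large as the rewards themselves. As usual, an algorithm reads the digits of the perturbed numbers on demand.

\begin{corollary}\label{cor:smoothed}
Fix a rational $\gamma\in(0,1)$. Add to every reward independent noise that is either standard Gaussian or uniform in $[-1,1]$. Suppose that some algorithm finds a locally optimal policy in expected polynomial time, for every deterministic POMDP with rewards in $[0,1]$ that is perturbed in this way. Then every PLS problem can be solved in expected polynomial time.
\end{corollary}

\begin{proof}
Let the graph have $m$ edges. In the proof of part (a), take $\lceil24m/\sigma^2\rceil$ copies of each gadget. Up to a common factor, this amounts to one gadget whose noise is averaged over the copies. Only six rewards per gadget affect the comparison of policies. By Chebyshev's inequality, all $6m$ averages lie in $[-\sigma,\sigma]$ with probability at least $3/4$. In that case the policy found gives a solution of the \textsc{LocalOpt} instance. We check the solution, and repeat with fresh noise if it is wrong.
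\end{proof}

If each observation is regarded as a separate agent, a locally optimal policy is a pure Nash equilibrium of a team with a common reward. Both results therefore apply to such teams as well.

\section{Connections to relative perturbations and cut games}

A \emph{relative perturbation} of size $\ep$ multiplies each edge weight by a factor in $[1-\ep,1+\ep]$. In the cut game, the payoff $c_v$ of vertex $v$ is the weight of its cut edges. A cut is an \emph{$\alpha$-approximate pure Nash equilibrium} if no vertex can obtain more than $\alpha c_v$ by changing sides.

\begin{theorem}\label{thm:games}
\leavevmode
\begin{enumerate}
\item[(a)] Local Max-Cut is robustly PLS-hard under relative perturbations of size $\ep$.
\item[(b)] Finding a $(1+\ep)$-approximate pure Nash equilibrium of a cut game is PLS-complete.
\end{enumerate}
\end{theorem}

\begin{proof}
A relative perturbation changes $\gain(v)$ by at most $\ep W_v$. So a cut that is locally optimal for the perturbed weights is $\ep$-stable for the original ones. In a $(1+\ep)$-approximate equilibrium we have $\gain(v)\le\ep c_v\le\ep W_v$, so this cut is $\ep$-stable too. Both hardness claims now follow from Theorem \ref{thm:cut}. The problem in (b) is in PLS, since a profitable deviation increases the weight of the cut.
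\end{proof}

Part (a) is in fact equivalent to Theorem \ref{thm:cut}. An $\ep$-stable cut becomes locally optimal when its cut edges are multiplied by $1+\ep$ and the other edges by $1-\ep$. Thus, for Max-Cut, robustness in the sense of \cite{CY23} under relative perturbations is the same as hardness of approximation.

\section{Conclusion}

Smoothing can leave a local search problem as hard as it is in the worst case. For policy optimization under partial observation, this happens with a fixed discount factor and constant noise on every reward. For Max-Cut, the outcome depends on the kind of noise: additive perturbations give quasi-polynomial time, while relative perturbations of constant size leave the problem PLS-hard.

Several questions remain. Where, between $1+\ep$ and $2.7371$, do approximate equilibria of cut games become easy? Does Theorem \ref{thm:cut} hold for graphs of bounded degree? The flag of a latch has many neighbors, and we do not know how to avoid this. Finally, our results apply to all algorithms but rest on the hardness of PLS. It would be interesting to make the reduction tight in the sense of \cite{SY91}, which would give unconditional lower bounds for every switching rule under the same perturbations.

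\end{document}
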